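# DECOMPOSITION INTO INDEPENDENT MATCHINGS WITH A POLYLOGARITHMIC ADDITIVE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a bipartite graph with a loopless matroid of rank at most $r$ on each of its two sides. Let $\Delta\ge 2$ be the largest ratio, rounded up, of the degree to the rank of a vertex set on one side. At least $\Delta$ independent matchings are needed to cover the arcs. It is shown that $\Delta+O(\log^4\Delta\,\log 2r)$ suffice, and that they can be found in expected polynomial time with independence oracles. Equivalently, a set which splits into $\Delta$ independent sets in each of two matroids of rank at most $r$ splits into this many common independent sets. Aharoni and Berger conjectured that $\Delta+1$ suffice. The previous bounds for general matroids had additive errors polynomial in $\Delta$.

## 1. Introduction

Independent matchings are the feasible solutions of the independent assignment problem of M. Iri and N. Tomizawa [16], and they correspond to the common independent sets of two matroids. Much of the theory of bipartite matchings extends to them. For instance, S. Fujishige and X. Zhang [14] extended the auction and cost scaling methods. The main exception is König's theorem that a bipartite graph of maximum degree $\Delta$ is a union of $\Delta$ matchings. Its matroidal analogue is false, and finding the exact minimum requires exponentially many oracle calls [7]. R. Aharoni and E. Berger conjectured that $\Delta+1$ independent matchings always suffice (see [1], [3]).

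The bound $2\Delta$ was proved in [1] by topological means and refined in [8]. It was recently lowered to $2\Delta-1$ [2], also algorithmically [6]. R. Montgomery and L. Sauermann [19] obtained $(1+o(1))\Delta$ in the setting of Rota's basis conjecture. The work closest to ours is that of S. Arndt, B. Moseley, K. Pruhs, C. Swamy and M. Zlatin [4]. For general matroids on $n$ elements, with $\Delta$ at least a constant multiple of $\log n$, they proved the bound $\Delta+O(\Delta^{4/5}\log^{1/5}n)$.

We prove the bound $\Delta+O(\log^4\Delta\,\log 2r)$ for $\Delta\ge2$ and arbitrary loopless matroids of rank at most $r$. The error is of smaller order than that in [4] whenever $\Delta/\log^5\Delta$ grows faster than $\log n$. We do not prove the conjecture itself. Our error depends on the rank, and the result says nothing new when $\Delta$ is bounded.

The matchings are removed one at a time. As in [14], each matching is accompanied by a base of each matroid, and we measure how far it is from filling these bases. The bases come from an iterated rounding which cuts long alternating paths. A cut leaves a gap in both matroids, and the difficulty is that the cuts forced by one matroid may pile up in a small flat of the other. Our main new step disperses such gaps by fractional exchanges among all the matchings of a provisional decomposition (Lemmas 4.1, 4.2 and 7.2).

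Several older ideas are used. The rounding builds on the method of J. Beck and T. Fiala [5] and on the iterative refinement of matroids in [18]. Alternating paths are broken for a related purpose in [10]. The logarithmically many rounds are modeled on [17], and the potential in Section 8 is suggested by the cup game of [11].

Sections 2 and 3 contain the definitions and the main theorem. Section 4 proves three lemmas on a single matroid, and Section 5 treats the rounding. The algorithm is outlined in Section 6, its main step is justified in Section 7, and the analysis is completed in Section 8.

## 2. Preliminaries on Matroids

All matroids are finite and loopless. For $z\in\mathbf R^E$ and $X\subseteq E$ we put $z(X)=\sum_{e\in X}z(e)$, and $z|_X$ is the vector equal to $z$ on $X$ and to zero elsewhere. The characteristic vector of $X$ is $\chi_X$, and $\mathbf 1=\chi_E$.

Let $N$ be a matroid on $E$ with rank function $\rho$. Its independence polytope is $\mathrm P(N)$ and its base polytope is $\mathrm B(N)$. For $\alpha>0$, a vector $z\ge0$ is *$\alpha$-sparse* if

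$$z(X)\le\alpha\rho(X)\qquad(X\subseteq E).\tag{2.1}$$

A set $X$ for which equality holds is *tight*. A set is called $\alpha$-sparse if its characteristic vector is. The following facts are standard (see [12], [13]).

**(M1)** For an integer $\alpha$, the $\alpha$-sparse sets are the unions of $\alpha$ independent sets. They are the independent sets of a matroid, whose polytope is $\alpha\mathrm P(N)\cap[0,1]^E$.

**(M2)** Tight sets are closed under union and intersection. The characteristic vectors of a maximal chain of tight sets span those of all tight sets. The closure of a tight set is tight, and $z$ vanishes on the added elements. Hence a maximal chain of tight *flats* also spans, if we add the unit vectors of the elements where $z$ vanishes.

**(M3)** All maximal vectors of $\mathrm P(N)$ below a given nonnegative vector have the same coordinate sum.

**(M4)** Let $\emptyset=F_0\subset\dots\subset F_q=E$ be flats. The minors $(N|F_i)/F_{i-1}$ are loopless. Their direct sum has the same rank as $N$, and its rank function is at most $\rho$. If $z$ is $\alpha$-sparse in $N$ and all the $F_i$ are tight, then $z$ is $\alpha$-sparse in this direct sum.

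A *blocked matroid* is a matroid given as a direct sum, and the ground sets of the summands are its *blocks*. To *subdivide* a block is to replace its summand by the minors in (M4).

We also use two published results.

**Theorem 2.1** (Chekuri, Vondrák and Zenklusen [9]): *For $x\in\mathrm P(N)$ one can sample in polynomial time an independent set $J$ such that $\Pr[J\cap X=\emptyset]\le\prod_{e\in X}(1-x(e))$ for every $X\subseteq E$.* $\square$

**Theorem 2.2** (Aharoni and Berger [1]; algorithm in [4]): *If a set is $\alpha$-sparse in two matroids for an integer $\alpha$, then it can be partitioned in polynomial time into $2\alpha$ common independent sets.* $\square$

## 3. The Decomposition Problem

Let $G=(V^+,V^-;A)$ be a bipartite graph, possibly with parallel arcs, and let matroids be given on $V^+$ and $V^-$. A matching is *independent* if its sets of end-vertices on the two sides are independent. For $\sigma\in\{+,-\}$, let $M^\sigma$ be the matroid on $A$ in which a set of arcs is independent if its ends in $V^\sigma$ are distinct and form an independent set. The independent matchings are the common independent sets of $M^+$ and $M^-$, and every pair of matroids on a common set arises in this way.

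Let $r$ be the larger of the ranks of $M^+$ and $M^-$. Let $\Delta$ be the least integer such that $A$ is $\Delta$-sparse in both. For free matroids on $V^+$ and $V^-$, this is the maximum degree. We assume $\Delta\ge2$ and put

$$m=\lceil\log_2\Delta\rceil,\qquad \ell=\lceil\log_2 2r\rceil,\qquad a=102\,m\ell.\tag{3.1}$$

**Theorem 3.1:** *The arc set $A$ can be partitioned into $\Delta+O(\log^4\Delta\,\log 2r)$ independent matchings. Given independence oracles, such a partition can be found in expected polynomial time.*

A matroid is *$k$-balanced* if its ground set is a disjoint union of $k$ bases. For $k\ge2$, a base $B$ of such a matroid is *removable* if its complement is a disjoint union of $k-1$ bases. For a removable base $B$ and a block $C$, let $s(B,C)$ be the largest number of members of a chain of flats $F$ of that block with $\emptyset\ne F\ne C$ and

$$|F\setminus B|=(k-1)\rho(F).\tag{3.2}$$

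A *block weight* $w$ assigns a positive number $w_C$ to each block $C$ and to each element of $C$. We define its *total* $W$ and the *gain* $\gamma(B)$ by

$$W=\sum_C w_C\,\rho(C),\qquad \gamma(B)=\sum_C w_C\,s(B,C).\tag{3.3}$$

Every $\alpha$-sparse vector $z$ satisfies $w\cdot z\le\alpha W$.

A *$k$-pair* consists of two $k$-balanced blocked matroids $N^+$ and $N^-$ of rank $r$ on one set $E$. Some elements of $E$ are arcs of $G$ and are called *genuine*. We require that a set of genuine elements which is independent in $N^\sigma$ be independent in $M^\sigma$.

Pairs are built by the following *completion*. Suppose that on each side we have a blocked matroid of rank $r$ which satisfies this requirement, and in it a $k$-sparse set containing the genuine elements. Partition that set into $k$ independent sets, extend each to a base by new parallel copies of elements, and delete everything else. Both sides now have $kr$ elements. Identify their nongenuine elements by any bijection.

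Adding coloops to equalize the ranks of $M^+$ and $M^-$ and then completing gives a $\Delta$-pair whose set of genuine elements is $A$.

## 4. Three Lemmas on a Single Matroid

In this section $N$ is a matroid on $E$ with rank function $\rho$, and $t$ runs over $1,\dots,k$.

The first lemma redistributes prescribed portions of $k$ fractional bases. Apart from a sparse part, each base receives only a small share of every element.

**Lemma 4.1:** *Let $y_t\in\mathrm B(N)$, $0<\theta\le1$, $0\le\pi_t\le\theta y_t$, $\pi=\sum_t\pi_t$ and $d>0$. Then there are vectors $u_t\ge0$ and a set $R\subseteq E$ such that*

(i) *$\sum_t u_t=\pi$ and $y_t-\pi_t+u_t\in\mathrm B(N)$ for all $t$,*

(ii) *$u_t(e)\le\theta\pi(e)/d$ for all $t$ and all $e\notin R$,*

(iii) *$\pi|_R$ is $d$-sparse.*

**Proof:** Put $c_t=y_t-\pi_t/\theta\ge0$. Among the tuples $(v_t)$ with $v_t\in\mathrm B(N)$, $v_t\ge c_t$ and $\sum_t v_t=\sum_t y_t$, choose one which minimizes $\sum_t\psi_t(v_t)$, where

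$$\psi_t(v)=\sum_{e\in E}\max\{0,\ v(e)-c_t(e)-\pi(e)/d\}.\tag{4.1}$$

Put $u_t=\theta(v_t-c_t)$. Then $y_t-\pi_t+u_t=(1-\theta)y_t+\theta v_t$, and (i) follows. Let $R$ be the set of $e$ such that $v_t(e)-c_t(e)>\pi(e)/d$ for some $t$. Then (ii) holds.

By linear programming duality there is $p\in\mathbf R^E$ such that each $v_t$ minimizes $\psi_t(v)-p\cdot v$ over the vectors $v\in\mathrm B(N)$ with $v\ge c_t$. Suppose that (iii) fails. Let $S\subseteq R$ maximize $\pi(S)-d\rho(S)$, so that $S\ne\emptyset$. Take $e\in S$ with the least $p(e)$, and take $t$ with $v_t(e)-c_t(e)>\pi(e)/d$.

Consider any $e'\in S$ with $v_t(e')-c_t(e')<\pi(e')/d$. Shifting a small amount of $v_t$ from $e$ to $e'$ changes $\psi_t(v_t)-p\cdot v_t$ at the rate $-1+p(e)-p(e')<0$. So the shift is infeasible, and some set tight for $v_t$ contains $e'$ but not $e$.

Let $T$ be the union of these sets over all such $e'$. It is tight and does not contain $e$. Submodularity and the choice of $S$ give

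$$v_t(S\setminus T)\le\rho(S\cup T)-\rho(T)\le\rho(S)-\rho(S\cap T)\le\pi(S\setminus T)/d.\tag{4.2}$$

But $v_t\ge\pi/d$ on $S\setminus T$, with strict inequality at $e$. This is a contradiction. $\square$

The second lemma makes room for thinly spread vectors. What is expelled is thinly spread too, and almost as sparse as what enters.

**Lemma 4.2:** *Let $x_t\in\mathrm P(N)$, $0<\delta\le1$ and $b>1$. Let $\pi$ be $\alpha$-sparse, and let $f_t\ge0$ satisfy $\sum_t f_t\le\pi$ and $f_t\le\delta\pi/(b\alpha)$. Then there are vectors $\kappa_t$ with $0\le\kappa_t\le\delta x_t$ and $x_t+f_t-\kappa_t\in\mathrm P(N)$ such that $\sum_t\kappa_t$ is $\alpha'$-sparse, where $\alpha'=\alpha b/(b-1)$.*

**Proof:** Let $\mathcal K_t$ be the polytope of vectors $\kappa$ with $0\le\kappa\le\delta x_t$ and $x_t+f_t-\kappa\in\mathrm P(N)$. The vector $v_t=(1-\delta)x_t+f_t$ lies in $\mathrm P(N)$, so $\delta x_t\in\mathcal K_t$.

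For $S\subseteq E$, let $S^*$ maximize $\pi(X)-b\alpha\rho(X)$ over $X\supseteq S$. Since $\pi(S^*)\le\alpha\rho(S^*)$, we have

$$(1-b)\pi(S^*)\ge\pi(S^*)-b\alpha\rho(S^*)\ge-b\alpha\rho(S),$$

and so $\pi(S^*)\le\alpha'\rho(S)$. The choice of $S^*$ also gives, for every $X$,

$$f_t(X\setminus S^*)\le\delta\bigl(\rho(X\cup S^*)-\rho(S^*)\bigr)\le\delta\bigl(\rho(X)-\rho(X\cap S^*)\bigr).\tag{4.3}$$

Hence $(1-\delta)x_t+\delta x_t|_{S^*}+f_t|_{E\setminus S^*}$ lies in $\mathrm P(N)$. This vector is below $v_t+\delta x_t|_{S^*}$, and its sum is smaller by $f_t(S^*)$. Raise $v_t$ to a maximal vector of $\mathrm P(N)$ below $v_t+\delta x_t|_{S^*}$. By (M3) we obtain $\kappa\in\mathcal K_t$ with $\kappa(S^*)\le f_t(S^*)$. Therefore

$$\sum_t\ \min_{\kappa\in\mathcal K_t}\kappa(S)\le\pi(S^*)\le\alpha'\rho(S).\tag{4.4}$$

Now let $\omega\ge0$. Starting from $v_t$, raise the coordinates in order of decreasing $\omega$, each as far as $\mathrm P(N)$ and the upper bound $x_t+f_t$ allow. By (M3), the corresponding $\kappa_t\in\mathcal K_t$ attains the minimum in (4.4) for all upper level sets $S$ of $\omega$ at once. Thus $\omega\cdot\sum_t\kappa_t\le\alpha'\max\{\omega\cdot x\mid x\in\mathrm P(N)\}$.

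It follows that no hyperplane strictly separates $\sum_t\mathcal K_t$ from the polyhedron $\{z\in\mathbf R^E\mid z(X)\le\alpha'\rho(X)\text{ for all }X\}$. So the two meet. $\square$

The third lemma bounds the increase in density when a part $L$ of a removable base is left behind.

**Lemma 4.3:** *Let $N$ be $k$-balanced of rank $p$, let $B$ be a removable base, and suppose that a chain of $s$ flats other than $\emptyset$ and $E$ satisfies (3.2). Let $L\subseteq B$, $Q=(E\setminus B)\cup L$ and $\lambda\ge1$. Then $N$ can be subdivided into minors $N_i$ of ranks $p_i$, with numbers $d_i\in[0,\lambda]$, such that the part of $Q$ in $N_i$ is $(k-1+d_i)$-sparse and*

$$\sum_i p_i^2\Bigl(1+\frac{d_i}\lambda\Bigr)\le p^2+p\Bigl(\frac{3|L|}\lambda-\frac s2\Bigr).\tag{4.5}$$

**Proof:** Put $\eta(X)=|Q\cap X|-(k-1)\rho(X)$. Then $\eta(X)\le|L\cap X|\le\min\{|L|,\rho(X)\}$.

The $s$ flats have distinct ranks, so one of them, say $F$, satisfies $s/2\le\rho(F)\le p-s/2$. If $s=0$, take $F=\emptyset$. Let $F^*$ be a maximal maximizer of $\eta(X)-\lambda\rho(X)$ over $X\supseteq F$. It is a flat. Since $\eta(F)\ge0$,

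$$0\le\lambda\bigl(\rho(F^*)-\rho(F)\bigr)\le\eta(F^*)\le|L|.\tag{4.6}$$

Hence both $N|F^*$ and $N/F^*$ have rank at most $p-s/2+|L|/\lambda$.

Subdivide each of these two matroids by the principal partition of $Q$ [13]. That is, take the largest nonempty set which maximizes the ratio of $|Q\cap X|$ to the rank of $X$, contract this flat, and repeat. The successive ratios decrease. Let $d_i$ be the amount by which the ratio of $N_i$ exceeds $k-1$, or zero if it does not.

In $N|F^*$ we have $d_i\le1$, because $\eta\le\rho$. In $N/F^*$ we have $d_i\le\lambda$ by the choice of $F^*$. The sum of $p_id_i$ equals $\eta(X)$ for some $X$ in the first matroid, and $\eta(X')-\eta(F^*)$ for some $X'$ in the second. So $\sum_i p_id_i\le2|L|$.

Finally, $\sum_i p_i^2\le p\max_i p_i\le p(p-s/2+|L|/\lambda)$ and $\sum_i p_i^2d_i\le2p|L|$, which give (4.5). $\square$

## 5. Rounding by Cutting Alternating Paths

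Let $N^1$ and $N^2$ be blocked matroids on $E^1$ and $E^2$. Each of the two sides is declared *hard* or *soft*, and a hard side must be $k$-balanced with $k\ge2$. Let $\Lambda\subseteq E^1\cap E^2$ be a set of *links*. The polytope $\Pi(\Lambda)$ consists of the points $x=(x^1,x^2)$ with

$$x^i\in\mathrm P(N^i)\qquad(i=1,2),\tag{5.1}$$

$$\mathbf 1-x^i\in(k-1)\mathrm P(N^i)\qquad(i\text{ hard}),\tag{5.2}$$

$$x^1(e)\le x^2(e)\qquad(e\in\Lambda).\tag{5.3}$$

On a hard side every block is tight in both (5.1) and (5.2), and an integral $x^i$ is the characteristic vector of a removable base.

Along with a point $x$ we keep the following chains.

- On each side we keep a maximal chain of sets tight in (5.1). The differences of consecutive members are the *layers*.
- In each block of a hard side we keep a maximal chain of flats tight in (5.2). The differences of consecutive members are the *cells*.

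The sum of $x$ over a layer or a cell is an integer. For a set $U$ define

$$g(U)=(\text{number of cells meeting }U)-(\text{number of blocks of hard sides meeting }U).\tag{5.4}$$

This number does not decrease when $U$ is enlarged or the cells are refined.

Fix an affine function $\varphi$. We use two operations.

**Move:** Replace $x$ by a vertex minimizing $\varphi$ on the smallest face of $\Pi(\Lambda)$ that contains $x$. Then extend the chains to maximal ones.

**Cut($e$):** Delete $e$ from $\Lambda$.

A Move does not increase $\varphi$, keeps tight constraints tight, and leaves integral coordinates unchanged. A link is *active* if at least one of its two coordinates is fractional.

Let $x$ be a vertex, and let $U$ contain all the active links. We form a graph as follows.

- The *edges* are the fractional coordinates, except that the two coordinates of a link which is tight in (5.3) form a single edge.
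- The *nodes* are the layers and the cells disjoint from $U$, as far as they contain a fractional coordinate.
- An edge is incident with the nodes which contain its coordinates.

An edge meets at most two nodes, because the cells of an active link meet $U$. A missing end of an edge is a *free end*. Every node has degree at least two, since its sum is an integer. The graph is bipartite, with the layers of side 1 and the cells of side 2 in one class.

The edges split into *threads*. A thread is either a maximal path whose inner nodes have degree two, or a component which is a cycle.

**Lemma 5.1:** *The graph has at most $3g(U)$ threads and at most $2g(U)$ free ends. In particular, a vertex without active links is integral.*

**Proof:** Let $K$ be the space of edge vectors whose sum at every node is zero. Suppose that a vector of $K$ also has sum zero on every cell meeting $U$. By (M2) it preserves all the tight constraints, so it is zero. In each block meeting $U$, one of these additional equations follows from the others, since the block is tight in (5.1). Hence $\dim K\le g(U)$.

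Each cycle component is even and contributes one to $\dim K$. Let $f$ be the number of free ends. The other components contribute at least the number of their edges minus the number of their nodes, which is

$$\tfrac12\Bigl(f+\sum_v(\deg v-2)\Bigr).\tag{5.5}$$

They contain $\frac12\bigl(f+\sum_{\deg v\ge3}\deg v\bigr)$ threads, which is at most three times (5.5). This proves both bounds. For the last assertion take $U=\emptyset$. $\square$

The next procedure cuts links one at a time. It is given a rule saying which links are *eligible*. Eligibility may be lost as other links are cut, but it is never regained.

**Procedure Clear**

**Step 0:** Let $U$ be the set of active links. It is kept fixed during the call.

**Step 1:** Move. Let $\tau$ be the number of active eligible links, and stop if $\tau=0$. Otherwise put $g=g(U)$ and $q=\lceil\tau/(4g)\rceil$, and determine the threads.

**Step 2:** As long as some active eligible link is not tight in (5.3), cut it.

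**Step 3:** For each thread in turn, opening a cycle at any node, cut the first eligible link and then the last eligible link, if they exist. Between these two, repeatedly pass $q-1$ eligible links and cut the next one. Then go to Step 1.

(End)

**Lemma 5.2:** *Procedure Clear stops with no active eligible link. It cuts at most $50m\,g(U)+|U|/\Delta^2$ links, where $g(U)$ is evaluated at the end of the call.*

**Proof:** If $\tau>0$, then $g\ge1$ by Lemma 5.1. A link cut in Step 2 gives an edge with a free end. Hence one round of Steps 2 and 3 cuts at most $2g+6g+\tau/q\le12g$ links. It also cuts at most $\tau$ links.

After the round, every active eligible link lies on a *piece*, that is, on the part of a thread between two consecutive cuts. A piece has at most $q-1<\tau/(4g)$ eligible links. The two coordinates at each of its nodes continue to sum to one, so after the next Move the piece is either entirely integral or entirely fractional.

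A fractional piece is a path of the new graph with two free ends, because its end coordinates belong to cut elements of $U$. If $\tau'$ and $g'$ are the new values, Lemma 5.1 shows that at most $g'$ pieces stay fractional. Therefore

$$\frac{\tau'}{g'}<\frac14\cdot\frac\tau g,\tag{5.6}$$

and the procedure stops. We add up the cuts according to the ratio $\tau/g$.

- A round with ratio above $16\Delta^2$ cuts at most $12|U|/(\tau/g)$ links. By (5.6), these rounds cut at most $|U|/\Delta^2$ links in all.
- At most $m+3$ rounds have a ratio between $1$ and $16\Delta^2$. They cut at most $12(m+3)g(U)$ links.
- A round with ratio below $1$ cuts at most $(\tau/g)\,g(U)$ links. These rounds cut at most $\frac43g(U)$ links in all.

Since $12m+38\le50m$, the bound follows. $\square$

## 6. A Framework for the Decomposition

Each matching is obtained from the following theorem, which is proved in Section 7.

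**Theorem 6.1:** *Let $(N^+,N^-)$ be a $k$-pair with $2\le k\le\Delta$, and let $w^+,w^-$ be block weights. Then there are a common independent set $I$ and removable bases $B^+$ of $N^+$ and $B^-$ of $N^-$ such that*

$$\sum_{\sigma\in\{+,-\}}\Bigl(w^\sigma(B^\sigma\setminus I)-200m\,\gamma^\sigma(B^\sigma)\Bigr)\le\frac{40am^2}{k}\,(W^++W^-).\tag{6.1}$$

The triple $(B^+,I,B^-)$ resembles an independent partial assignment of [14], although $I$ need not be contained in the bases. Put

$$\lambda=1200\,m,\qquad D=30000\,m^3\ell.\tag{6.2}$$

**Algorithm Decompose**

**Step 1:** Construct a $\Delta$-pair with genuine elements $A$, and put $k\leftarrow\Delta$.

**Step 2:** While $k\ge2$, perform procedure Phase. If the set of arcs discarded in a call is not $8D$-sparse in both $M^+$ and $M^-$, undo the call and repeat it.

**Step 3:** Output the remaining genuine elements as one matching. Partition the discarded arcs by Theorem 2.2, and output the parts.

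(End)

**Procedure Phase**

**Step 0:** Put $k_0\leftarrow k$. Give each block $C$ of either side the multiplier $\mu_C=1$.

**Step 1:** Apply Theorem 6.1 with $w_C=\mu_C\,\rho(C)$, and output the genuine elements of $I$.

**Step 2:** For each side $\sigma$, subdivide each block $C$ by Lemma 4.3, with the base $B^\sigma\cap C$, with $s=s(B^\sigma,C)$ and with $L=(B^\sigma\setminus I)\cap C$. Give the new block $N_i$ the multiplier $\mu_C(1+d_i/\lambda)$.

**Step 3:** For each side $\sigma$, consider the vector on $E\setminus(B^\sigma\cap I)$ whose value in $N_i$ is $(k-1)/(k-1+d_i)$. By (M1) and Theorem 2.1, sample from it a set which is $(k-1)$-sparse in the subdivided matroid. A genuine element outside $I$ stays genuine if it lies in both samples, and is *discarded* otherwise. The elements of $I$ cease to be genuine.

**Step 4:** Complete the two samples to a $(k-1)$-pair, and put $k\leftarrow k-1$. If $k>\lceil k_0/2\rceil$, go to Step 1.

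(End)

By (M4), subdividing preserves the requirement on genuine elements. So every set which is output is an independent matching.

## 7. The Choice of One Independent Matching

Throughout this section $(N^+,N^-)$ is a $k$-pair on $E$ with $2\le k\le\Delta$. We first construct a provisional decomposition.

**Lemma 7.1:** *There are partitions $(B_t^+)$ and $(B_t^-)$ of $E$ into $k$ bases of $N^+$ and of $N^-$, respectively, and sets $Z^+,Z^-$, such that $Z^\sigma$ is $a$-sparse in $N^\sigma$ and $B_t^+\triangle B_t^-\subseteq Z^+\cup Z^-$ for every $t$.*

**Proof:** Put $b=102m$. We keep disjoint bins $Z_j^+$ and $Z_j^-$ for $j=1,2,\dots$, initially empty. The bin $Z_j^\sigma$ must stay $b$-sparse in the given matroid $N^\sigma$. Under *rule $j$*, a link is eligible if it can be added to $Z_j^+$ or to $Z_j^-$. When it is cut, it is added to such a bin.

We perform one stage for each $k'=k,k-1,\dots,2$. At the start of a stage, both current matroids are $k'$-balanced, possibly on different ground sets. The links are the remaining elements which have never been cut.

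Declare both sides hard, take $\varphi=0$, and start from the point with all coordinates $1/k'$. Call Clear with rules $1,2,\dots$ until no link is active. This happens eventually, since every link is eligible for an empty bin. One more Move gives two removable bases. They agree on the uncut links, since (5.3) was tight at the start.

Subdivide the blocks into their cells, and delete each base from its side. By (M4), both matroids are now $(k'-1)$-balanced. After the last stage, the two remaining ground sets form the last pair of bases. An element which has never been cut has the same index in both partitions. It remains to show that only the first $\ell$ pairs of bins are used.

Let $T_j^\sigma$ be the largest set which is tight for the final $b$-sparse set $Z_j^\sigma$. Put $H_j=T_j^+\cap T_j^-$, $H_0=E$ and $h_j=\rho^+(H_j)+\rho^-(H_j)$. Then

$$b\,h_j\le|Z_j^+|+|Z_j^-|\qquad(j\ge1).\tag{7.1}$$

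A link which is ever ineligible under rule $j$ lies in a tight set on each side, and tight sets stay tight as the bins grow. So every call with rule $j+1$ has $U\subseteq H_j$.

Consider the sum of $\operatorname{rank}(C\cap H_j)-1$ over the current blocks $C$ of both sides which meet $H_j$. This sum is nonnegative, and initially it is at most $h_j$. By (M4), subdividing into the cells decreases it by at least $g(H_j)$. Deletions do not increase it. Hence the final values of $g(H_j)$ in all the stages add up to at most $h_j$.

There are fewer than $k$ stages, and $|H_j|\le kh_j$. Lemma 5.2 therefore gives

$$|Z_{j+1}^+|+|Z_{j+1}^-|\le50m\,h_j+k^2h_j/\Delta^2\le51m\,h_j.\tag{7.2}$$

By (7.1) and (7.2), $h_{j+1}\le h_j/2$. Since $h_0=2r$, we have $h_\ell\le1$, which forces $H_\ell=\emptyset$. So the later bins are empty, and $Z^\sigma=\bigcup_{j\le\ell}Z_j^\sigma$ is $a$-sparse because $a=b\ell$. $\square$

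The set $Z^+$ may still be very dense in $N^-$, and likewise $Z^-$ in $N^+$. The next two lemmas deal with this, one side at a time. Their common setting is as follows.

- $N$ is one of the two matroids, and $N'$ is the other.
- $(B_t)$ is a partition of $E$ into $k$ bases of $N$.
- $I_1,\dots,I_k$ are common independent sets, not necessarily disjoint, and $K_t=I_t\setminus B_t$.
- $Z$ is $a$-sparse in $N'$, and $O_t=B_t\setminus(I_t\cup Z)$.

**Lemma 7.2:** *There are $x_t\in\mathrm P(N')$ and $y_t\in\mathrm B(N)$, and a vector $\zeta$, such that*

(i) *$\sum_t y_t=\mathbf 1$, and $x_t\le y_t$ outside $K_t$,*

(ii) *$\sum_t(y_t-x_t)|_{E\setminus K_t}\le\sum_t\chi_{O_t}+\zeta$, where $\zeta$ is $(6am(m+1)+1)$-sparse in $N$,*

(iii) *the vector $\sum_t|x_t-\chi_{I_t}|$, with absolute values taken coordinatewise, is $6am$-sparse in $N'$.*

**Proof:** Put $d=6a(m+1)$ and $a_j=a(1+1/m)^j$, so that $a_j\le3a$ for $j\le m$. Start with

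$$x_t=\chi_{I_t},\qquad y_t=\chi_{B_t},\qquad \pi_t=\chi_{(Z\cap B_t)\setminus I_t},\qquad o_t=\chi_{O_t}.$$

We perform $m$ iterations. After $j$ of them we shall have $x_t\in\mathrm P(N')$, $y_t\in\mathrm B(N)$, $\sum_t y_t=\mathbf 1$, $o_t\ge0$ and

$$y_t=x_t+\pi_t+o_t\quad\text{outside }K_t,\tag{7.3}$$

$$0\le\pi_t\le2^{-j}y_t,\qquad \pi=\sum_t\pi_t\ \text{ is $a_j$-sparse in }N'.\tag{7.4}$$

These conditions hold for $j=0$.

For the next iteration, apply Lemma 4.1 in $N$ with $\theta=2^{-j}$, and put $f_t=u_t|_{E\setminus R}$. Then $\sum_t f_t\le\pi$ and

$$f_t\le\frac{2^{-j}\pi}{d}\le\frac{2^{-j-1}\pi}{(m+1)a_j}.$$

So Lemma 4.2 applies in $N'$ with $\delta=2^{-j-1}$, $b=m+1$ and $\alpha=a_j$. Define

$$y_t'=y_t-\pi_t+u_t,\quad x_t'=x_t+f_t-\kappa_t,\quad \pi_t'=\kappa_t|_{E\setminus K_t},\quad o_t'=o_t+u_t|_R.\tag{7.5}$$

The new vectors satisfy (7.3). Outside $K_t$ we have $y_t'=x_t+o_t+u_t\ge x_t$, and hence $\pi_t'\le\delta y_t'$. Moreover, $\sum_t\kappa_t$ is $a_{j+1}$-sparse in $N'$. Thus (7.4) holds for $j+1$.

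Each iteration adds to $\sum_t o_t$ the vector $\pi|_R$, which is $d$-sparse in $N$. At the end $\pi\le2^{-m}\mathbf 1\le\mathbf 1/k$, which is $1$-sparse in $N$. With (7.3), this gives (i) and (ii).

In each iteration, both $\sum_t f_t$ and $\sum_t\kappa_t$ are $3a$-sparse in $N'$. This gives (iii). $\square$

Since $x_t$ is close to $\chi_{I_t}$ from the viewpoint of $N'$, we can round with only the side of $N$ hard. All the cuts are then paid for by gains in $N$.

**Lemma 7.3:** *Let $w$ and $w'$ be block weights of $N$ and $N'$, with totals $W$ and $W'$. Then there are common independent sets $\hat I_t$ and removable bases $\hat B_t$ of $N$ such that*

$$\sum_t\Bigl(w(\hat B_t\setminus\hat I_t)-200m\,\gamma(\hat B_t)+w'(I_t\triangle\hat I_t)\Bigr)\le\sum_t\bigl(w(O_t)+2w(K_t)\bigr)+13am^2(W+W').\tag{7.6}$$

**Proof:** Take $x_t$ and $y_t$ from Lemma 7.2, and treat each $t$ separately. In the setting of Section 5, let $N^1=N'$ be soft, let $N^2=N$ be hard, and put $\Lambda=E\setminus K_t$. The point $(x_t,y_t)$ lies in $\Pi(\Lambda)$, because $\mathbf 1-y_t$ is a sum of $k-1$ vectors of $\mathrm B(N)$. Define

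$$\begin{aligned}\varphi(x,y)={}&\sum_{e\notin K_t}w(e)\bigl(y(e)-x(e)\bigr)+\sum_{e\notin I_t}w'(e)x(e)\\&+\sum_{e\in I_t}w'(e)\bigl(1-x(e)\bigr)+\sum_{e\in I_t\setminus K_t}w'(e)\bigl(1-y(e)\bigr).\end{aligned}\tag{7.7}$$

Its initial value $\varphi_t$ satisfies

$$\varphi_t\le w\cdot(y_t-x_t)|_{E\setminus K_t}+2\,w'\cdot|x_t-\chi_{I_t}|.\tag{7.8}$$

Call $\lfloor\log_2w(e)\rfloor$ the *class* of an element $e$ and of its block in $N$. For each class $j$ in increasing order, call Clear with the links of class $j$ eligible. Then Move once more. We obtain an independent set $J$ of $N'$ and a removable base $\hat B_t$ of $N$.

Let $\Gamma$ be the set of cut links. In the call for class $j$, the set $U$ contains only elements of class at least $j$. So $g(U)$ is at most the sum of $s(\hat B_t,C)$ over the blocks $C$ of those classes. A link cut in this call weighs less than $2^{j+1}$. The sum of $2^{j+1}$ over all $j$ up to the class of $e$ is at most $4w(e)$. Since $w(E)=kW$, Lemma 5.2 gives

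$$w(\Gamma)\le200m\,\gamma(\hat B_t)+4w(E)/\Delta^2\le200m\,\gamma(\hat B_t)+4W/k.\tag{7.9}$$

Put $J'=J\cap(\hat B_t\cup K_t)$. Extend $J'\cap I_t$ to a maximal subset $\hat I_t$ of $J'$ which is independent in $N$. Then $\hat I_t$ is a common independent set. In each block of $N$ it has at least as many elements as $J\cap\hat B_t$, and $\hat I_t\setminus\hat B_t\subseteq K_t$. Therefore

$$w(\hat B_t\setminus\hat I_t)\le w(\hat B_t\setminus J)+w(K_t).$$

Outside $K_t$ we have $\chi_{\hat B_t\setminus J}\le\chi_{\hat B_t}-\chi_J+\chi_\Gamma$, since the uncut links satisfy (5.3). Furthermore,

$$\hat I_t\setminus I_t\subseteq J\setminus I_t,\qquad I_t\setminus\hat I_t\subseteq(I_t\setminus J)\cup\bigl((I_t\setminus K_t)\setminus\hat B_t\bigr).$$

Compare these relations with (7.7). As $\varphi$ has not increased,

$$w(\hat B_t\setminus\hat I_t)+w'(I_t\triangle\hat I_t)\le\varphi_t+w(\Gamma)+2w(K_t).\tag{7.10}$$

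By (7.8) and Lemma 7.2,

$$\sum_t\varphi_t\le\sum_t w(O_t)+\bigl(6am(m+1)+1\bigr)W+12am\,W'.$$

Now sum (7.10) over $t$, and use (7.9) and $6am(m+1)+5\le13am^2$. This gives (7.6). $\square$

**Proof of Theorem 6.1:** Take the partitions of Lemma 7.1, and put $I_t=B_t^+\cap B_t^-$.

Apply Lemma 7.3 with $N=N^-$, the partition $(B_t^-)$, $Z=Z^+$, $w=w^-$ and $w'=2w^+$. Here $K_t=\emptyset$, and the sets $O_t$ are disjoint subsets of $Z^-$. We obtain $I_t'$ and $\hat B_t^-$ with

$$\sum_t\Bigl(w^-(\hat B_t^-\setminus I_t')-200m\,\gamma^-(\hat B_t^-)+2w^+(I_t\triangle I_t')\Bigr)\le aW^-+13am^2(W^-+2W^+).\tag{7.11}$$

Apply the lemma again to the sets $I_t'$, now with $N=N^+$, the partition $(B_t^+)$, $Z=Z^-$, $w=w^+$ and $w'=w^-$. This time $K_t\subseteq I_t'\setminus I_t$ and $O_t\subseteq(Z^+\cap B_t^+)\cup(I_t\setminus I_t')$. We obtain $I_t''$ and $\hat B_t^+$ with

$$\begin{aligned}\sum_t\Bigl(w^+(\hat B_t^+\setminus I_t'')&-200m\,\gamma^+(\hat B_t^+)+w^-(I_t'\triangle I_t'')\Bigr)\\&\le aW^++2\sum_t w^+(I_t\triangle I_t')+13am^2(W^++W^-).\end{aligned}\tag{7.12}$$

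Add (7.11) and (7.12), and note that $\hat B_t^-\setminus I_t''\subseteq(\hat B_t^-\setminus I_t')\cup(I_t'\triangle I_t'')$. The left-hand sides of (6.1) for the $k$ triples $(\hat B_t^+,I_t'',\hat B_t^-)$ then sum to at most $40am^2(W^++W^-)$. Hence one of these triples satisfies (6.1). $\square$

## 8. The Analysis of the Algorithm

**Lemma 8.1:** *Throughout a call of procedure Phase, every multiplier $\mu$ satisfies $2\lambda\ln\mu\le D$.*

**Proof:** Let $\Phi=W^++W^-=\sum_C\mu_C\,\rho(C)^2$, where $C$ runs over the blocks of both sides. Initially $\Phi\le2r^2$. We have $(3/\lambda)\cdot200m=1/2$. By (4.5) and (6.1), one iteration therefore increases $\Phi$ by at most

$$\frac3\lambda\sum_\sigma\Bigl(w^\sigma(B^\sigma\setminus I)-200m\,\gamma^\sigma(B^\sigma)\Bigr)\le\frac{120am^2}{\lambda k}\,\Phi.\tag{8.1}$$

The values $1/k$ in one call sum to at most $1$. Since $\mu\le\Phi$,

$$2\lambda\ln\mu\le2\lambda\ln(2r^2)+240am^2\le4800\,m\ell+24480\,m^3\ell\le D.\qquad\square$$

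**Lemma 8.2:** *With probability at least $1/2$, the set of arcs discarded in a call of procedure Phase is $8D$-sparse in both $M^+$ and $M^-$.*

**Proof:** Let $A_0$ be the set of genuine elements at the start of the call. It is $k_0$-sparse in $M^+$ and in $M^-$, and $|A_0|\le\Delta r\le2^{m+\ell}$. Fix a side $\sigma$, and let $X^\sigma$ be the set of arcs discarded for being absent from a sample of that side.

In each iteration, put $p(e)=d_i/(k-1+d_i)$ if $e$ is a genuine element outside $I$ which lies in the new block $N_i$ of side $\sigma$. Put $p(e)=0$ otherwise. Since $k-1\ge k_0/2$ and $d_i\le\lambda$, the nonzero values satisfy

$$p(e)\le\frac{2d_i}{k_0}\le\frac2{k_0}\cdot2\lambda\ln\Bigl(1+\frac{d_i}\lambda\Bigr).$$

By Lemma 8.1, the values $p(e)$ of any one arc therefore sum to at most $2D/k_0$ over the call.

Let $F\subseteq A_0$, and let $X$ be the part of $X^\sigma$ which arises in one iteration. Conditionally on everything before the sampling, Theorem 2.1 gives

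$$\mathbf E\,2^{|X\cap F|}=\sum_{Y\subseteq F}\Pr[Y\subseteq X]\le\prod_{e\in F}\bigl(1+p(e)\bigr)\le\exp\bigl(p(F)\bigr).\tag{8.2}$$

So the product of $2^{|X\cap F|}\exp(-p(F))$ over the iterations has expectation at most one. Consequently $\mathbf E\,2^{|X^\sigma\cap F|}\le\exp(2D|F|/k_0)$.

Now let $F$ be a flat of rank $j\ge1$ of $M^+|A_0$ or of $M^-|A_0$. Then $|F|\le k_0j$, so the last expectation is at most $2^{3Dj}$. Markov's inequality gives

$$\Pr\bigl[\,|X^\sigma\cap F|\ge4Dj\,\bigr]\le2^{-Dj}.$$

Each of the two matroids has at most $2^{(m+\ell)j}$ flats of rank $j$. Over both matroids and both values of $\sigma$, these probabilities sum to at most $4\sum_{j\ge1}2^{(m+\ell-D)j}<1/2$. Outside these events, $X^+$ and $X^-$ are each $4D$-sparse in both matroids. $\square$

**Proof of Theorem 3.1:** After $m$ accepted calls of procedure Phase we have $k=1$, and $\Delta-1$ matchings have been output. The remaining genuine elements form one more independent matching. The discarded arcs are $8Dm$-sparse in both matroids, so Theorem 2.2 partitions them into $16Dm$ independent matchings. The total is

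$$\Delta+16Dm=\Delta+O(m^4\ell).\tag{8.3}$$

We turn to the running time. By Lemma 8.2, each call is tried at most twice in expectation. Every pair has at most $\Delta r$ elements. Its matroids arise from the given ones by minors, direct sums and the addition of coloops and parallel elements, so their rank functions can be evaluated in polynomial time.

The Moves and the constructions of Lemmas 4.1 and 4.2 are linear programs with polynomially many variables and with constraint coefficients $0,\pm1$. Their separation problems reduce to submodular function minimization, so vertex solutions can be found in polynomial time [15]. In Lemma 7.2, earlier solutions enter these programs only through the right-hand sides. Each iteration therefore multiplies a common denominator by a number of polynomial length.

The tight chains and the subdivisions of Lemma 4.3 are also found by submodular function minimization. The chains that define the cells may be used in place of the longest chains in the definition of $s(B,C)$, since (7.9) holds for them. The multipliers are products of at most $\Delta$ rational numbers of polynomial length. Hence the expected running time is polynomial. $\square$

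Finally, take for $M^-$ the partition matroid whose classes are $r$ disjoint bases of a matroid $M^+$ of rank $r$. Then $\Delta=r$. Every common independent set extends greedily to a *transversal base*, that is, a base with one element from each class. This gives the following quantitative form of the covering theorem of [19].

**Corollary 8.3:** *For $r\ge2$, the union of any $r$ disjoint bases of a matroid of rank $r$ can be covered by $r+O(\log^5r)$ transversal bases.* $\square$
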